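# Sharp and Feature-Preserving Posterior Contraction for Bayesian Neural Networks with the R2D2 Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R2D2-Net of Chan, Zhang, Yin and Yu is a Bayesian neural network with a global–local shrinkage prior. Their main theorem bounds its squared contraction rate by $O(\varpi_n^2)+O(\zeta_n^2)$, where $\varpi_n$ is the approximation error of a sparse network and $\zeta_n^2$ is its complexity term. We strengthen this theorem for the ordinary posterior, in both regression and classification. If the network is wide enough, a single posterior draw satisfies an oracle inequality with leading constant one: its excess risk over a sparse network is $O(\zeta_n^2)$, even when $\varpi_n$ does not vanish. Width of order $n/\log n$ always suffices, and for width $o(n/\log^3 n)$ the inequality can fail under every prior. The error of the draw is also nearly orthogonal to all features that smaller networks can compute. As a result, one posterior contracts polynomially faster in every dual Hölder norm, at nearly minimax rates over a wide range of smoothness.

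## 1 Introduction

Shrinkage priors let a Bayesian neural network (BNN) have far more weights than observations. Chan et al. [1] use the $R^2$-induced Dirichlet decomposition (R2D2) prior [2], aiming to suppress noise while retaining important features. Their Theorem 1 states that the posterior contracts in Hellinger distance at a rate satisfying

$$
\epsilon_n^2=O(\varpi_n^2)+O(\zeta_n^2),\qquad n\zeta_n^2=r_nL_n\log n+r_n\log \bar H+s_n\log D_n. \tag{1}
$$

Here the network has depth $L_n$, maximal width $\bar H$ and $D_n$ inputs. The approximating network has $r_n$ nonzero weights, uses $s_n$ inputs, and has error $\varpi_n\to0$.

A bound of this form leaves two questions open. The first is whether a posterior draw predicts as well as the sparse network. When $\varpi_n\gg\zeta_n$, the bound allows the draw to be several times worse. The second is whether features are preserved. The bound allows the entire error $\epsilon_n$ to lie along one simple feature, although the coefficient of that feature could be estimated at rate $n^{-1/2}$. We answer both questions.

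**Table 1.** Bounds for a posterior draw from a wide network. The last row omits logarithms and concerns a $\beta$-smooth truth and $\gamma$-smooth test functions, with $\gamma\le\beta$.

| Quantity | From contraction at rate $\epsilon_n$ | This paper |
|---|---|---|
| Excess risk over the sparse network | $\varpi_n^2+\zeta_n^2$ | $\zeta_n^2$ |
| In-sample error along a feature of cost $\mathcal C$ | $\epsilon_n$ | $\sqrt{\mathcal C/n}$ |
| Population error along that feature | $\epsilon_n$ | $\sqrt{\mathcal C/n}+\epsilon_n^2$ |
| Error in the dual Hölder norm | $n^{-\beta/(2\beta+D)}$ | $n^{-(\beta+\gamma)/(2\beta+D)}\vee n^{-1/2}$ |

**Contribution summary:** (1) We prove an oracle inequality with leading constant one and exponential tails for draws from the untempered R2D2-Net posterior. (2) We prove a feature-preservation bound that holds simultaneously over sparse networks, and deduce adaptive rates in dual Hölder norms. (3) We show that the width needed for constant one is of order $n$, up to logarithms. (4) We treat the hierarchical prior with its dependent weights, under any input distribution on the cube. For piecewise linear activations, the prior needs no knowledge of the sparsity or of the size of the weights.

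## 2 Related Works

**Posterior Contraction of BNNs.** Contraction rates are known for spike-and-slab and shrinkage priors [3, 4, 5], for dense priors [6], and for tempered or Gibbs posteriors [7, 8]. Recently, Ohn [9] obtained contraction at the oracle rate for a prior on architectures. With the approximants of Nagler [10], this gives the minimax Hölder rate without logarithmic factors. All these results bound the squared error by a multiple of the approximation term plus a complexity term. To our knowledge, none gives the last column of Table 1. We do not improve their logarithmic factors in $L^2$.

**Sharp Oracle Inequalities.** Leading constant one is known for means of tempered posteriors [11], including shallow networks [12]. Rules that output one element of a nonconvex class generally cannot achieve it with a fast remainder [13], and ordinary posteriors can be inconsistent under misspecification [14]. Our use of a midpoint comes from Audibert's star algorithm [15], and our deviation bound uses the offset symmetrization of [16]. We show that the posterior of a wide network carries out the midpoint comparison without being modified.

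**Linear Functionals.** Simultaneous accuracy for a function and its functionals is the plug-in property of Bickel and Ritov [17]. Using the change of measure of Castillo and Rousseau [18], Wang and Ročková [19] proved Bernstein–von Mises theorems for sparse ReLU networks. Their linear functional has a constant weight function, and other weights require a no-bias condition that they leave open. They suggest placing a second network in parallel with the first. Adding a small network to a large one is also the idea of Błasiok et al. [20], who study minimizers of the population loss. We carry out this idea for a posterior under a continuous hierarchical prior.

## 3 Preliminaries

**Deep Neural Network.** Let $L\ge2$, $d_0=D$ and $d_L=1$. For $x\in\Omega\subset[-1,1]^D$, put

$$
z_1=c_1W_1x+\mathbf b_1,\qquad z_l=c_lW_l\varphi(z_{l-1})+\mathbf b_l\in\mathbb R^{d_l},\qquad f_\theta(x)=z_L .
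$$

The vector $\theta\in\mathbb R^K$ collects the weights and biases, of which $p_l$ belong to layer $l$. The smallest and largest hidden widths are $\underline H$ and $\bar H$. All dimensions may depend on $n$.

The factors $c_l\in(0,1]$ are deterministic, with $c_L\ge n^{-C_1}$ for a fixed $C_1>0$. This allows $c_l=1$. For polynomial widths it also allows the choice $c_l=d_{l-1}^{-1/2}$ of [1].

**Bayesian Neural Network.** The data $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ are i.i.d., and $x_i$ has law $P$ on $\Omega$. We consider two losses $\ell$, with mean functions $m$:

- Regression: $\ell(y,z)=(y-z)^2/2$ and $m(z)=z$.
- Classification: $y\in\{0,1\}$, $\ell(y,z)=\log(1+e^z)-yz$ and $m(z)=1/(1+e^{-z})$.

In both cases $\ell\ge0$, $\partial_z\ell=m(z)-y$ and $0<m'\le1$. With $Q(f)=n^{-1}\sum_i\ell(y_i,f(x_i))$, the posterior under a prior $\Pi$ is

$$
\Pi(d\theta\mid\mathcal D)=Z^{-1}e^{-nQ(f_\theta)}\,\Pi(d\theta).
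$$

**Risk.** Define $\mu^*$ by $\mathbb E(y\mid x)=m(\mu^*(x))$, and let $\varepsilon=y-m(\mu^*(x))$. The risk of $f$ relative to $\mu^*$ is

$$
\mathcal R(f)=\int B_x(f(x))\,P(dx),\qquad B_x(z)=\int_{\mu^*(x)}^z\{m(v)-m(\mu^*(x))\}\,dv .
$$

We write $P_n$ for the empirical measure, and $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L^2(P)$ and $L^2(P_n)$. Supremum norms of functions are over $\Omega$. In regression, $\mathcal R(f)=\|f-\mu^*\|^2/2$. Whenever the noise model is correct, $\mathcal R$ is the Kullback–Leibler divergence from the truth.

## 4 Methodology

### 4.1 The R2D2-Net

As in [1], the layers are independent, and the parameters of layer $l$ follow

$$
w_{jl}\mid\cdot\sim\mathcal N(0,\psi_{jl}\phi_{jl}\omega_l\sigma^2/2),\qquad \psi_{jl}\sim\mathrm{Exp}(1/2),\qquad \phi_l\sim\mathrm{Dir}(a_\pi,\dots,a_\pi),
$$

$$
\omega_l\mid\xi_l\sim\mathrm{Ga}(p_la_\pi,\xi_l),\qquad \xi_l\sim\mathrm{Ga}(b,1),
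$$

in the rate parametrization. Given $\xi_l$, the products $\phi_{jl}\omega_l$ are independent $\mathrm{Ga}(a_\pi,\xi_l)$ variables [2]. Hence

$$
w_{jl}=s_lV_{jl},\qquad s_l=\sigma/\sqrt{2\xi_l}, \tag{2}
$$

where the $V_{jl}$ are independent of the scales and are i.i.d. copies of $V=\sqrt G\,U$. Here $G\sim\mathrm{Ga}(a_\pi,1)$, and $U$ is independent of $G$ with density $e^{-|u|}/2$.

Define

$$
\lambda=\log(1/a_\pi),\qquad \lambda_0=L\log n+\log K,\qquad \mathcal C(\vartheta)=(\|\vartheta\|_0+1)\{\lambda+L\log(1+\|\vartheta\|_\infty)\}.
$$

We call $\mathcal C(\vartheta)$ the *cost* of the parameter vector $\vartheta$.

### 4.2 Grafting onto Idle Neurons

A posterior draw $f$ from a wide R2D2-Net leaves most neurons idle. Writing a sparse network $g$ into those neurons produces $f+g$, or $f/2+g$ if the output layer of $f$ is halved. We show that this operation loses little prior mass, so it cannot gain much likelihood on a set of appreciable posterior mass.

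Comparing $f$ with its midpoint with an oracle network then gives constant one. Comparing $f$ with $f\pm vg$ for small $v$ gives feature preservation.

## 5 Posterior Consistency of R2D2-Net

**Regularity Conditions.**

- **B.1** $\mathbb E(e^{t\varepsilon}\mid x)\le e^{\tau^2t^2/2}$ for all real $t$. In classification this is automatic, and we take $\tau=1$.
- **B.2** $\|\mu^*\|_\infty\le F-1$ for a constant $F\ge1$.
- **B.3** The activation $\varphi$ is 1-Lipschitz and not identically zero, and one of the following holds.
  - (a) $\varphi$ is piecewise linear with finitely many pieces, and $b,\sigma>0$ are arbitrary constants.
  - (b) $b=n^2$ and $\sigma=n^{2C_1+2}$.

Call $\vartheta$ *admissible* if $\mathcal C(\vartheta)\le n$ and, in case (b), also $\|\vartheta\|_\infty\le n^{C_1}$.

Let $T$ denote truncation to $[-F,F]$, and put $c_0=\min_{|z|\le F}m'(z)$. Truncation is used only to evaluate predictions and does not enter the likelihood. Probabilities below refer to the joint law of $\mathcal D$ and a draw $\theta\sim\Pi(\cdot\mid\mathcal D)$.

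**Theorem 1.** *Assume B.1–B.3. There are constants $\kappa,C,n_0$, depending only on $F,\tau,\varphi,C_1$ and, in case (a), on $b,\sigma$, such that the following holds whenever $n\ge n_0$ and $\lambda\ge\kappa\lambda_0$.*

*Let $\theta^*$ be admissible, and suppose that $f^*=f_{\theta^*}$ satisfies $\|f^*\|_\infty\le F$. Let $\mathcal C(\theta^*)/n\le\zeta^2\le1$, and put $\epsilon^2=\mathcal R(f^*)+\zeta^2$.*

*1. (Contraction.) With probability at least $1-Ce^{-n\zeta^2}$,*

$$
\mathcal R(Tf_\theta)\le3\mathcal R(f^*)+C\zeta^2 .
$$

*For the next two parts, assume also that $\underline H\ge Cn\epsilon^2/\lambda$.*

*2. (Constant one.) With probability at least $1-Ce^{-n\zeta^2}$,*

$$
\mathcal R(Tf_\theta)+\frac{c_0}{32}\|Tf_\theta-f^*\|^2\le\mathcal R(f^*)+C\zeta^2 .
$$

*3. (Feature preservation.) With probability at least $1-Ca_\pi$, simultaneously for all admissible $\vartheta$ with $\|\vartheta\|_0\le\underline H/2$ and $\|f_\vartheta\|_\infty\le1$,*

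$$
\big|P_n[\{m(f_\theta)-m(\mu^*)\}f_\vartheta]\big|\le C\sqrt{\mathcal C(\vartheta)/n},
$$

$$
\big|P[\{m(Tf_\theta)-m(\mu^*)\}f_\vartheta]\big|\le C\sqrt{\mathcal C(\vartheta)/n}+C\epsilon^2 .
$$

The prior does not depend on $\theta^*$, so the bounds may be optimized over it. Since $\epsilon^2\le2F^2+1$ and $\lambda\ge\log n$, a sufficiently large multiple of $n/\log n$ satisfies the width condition for every $\mu^*$ and $\theta^*$. All proofs are in the appendix.

**Remark 1.1 (Relation to (1)).** Suppose the noise model is correct. Then the Hellinger distance of the *untruncated* network satisfies $d^2(p_\theta,p_{\mu^*})\le C\mathcal R(Tf_\theta)$. Indeed, where $|f_\theta|\le F$ the squared Hellinger distance is at most the Kullback–Leibler divergence, and elsewhere $B_x(Tf_\theta(x))\ge c_0/2$.

For polynomially bounded weights and $\lambda\asymp\lambda_0$, we have $\mathcal C(\theta^*)\asymp r_n(L\log n+\log\bar H+\log D)$. This is the complexity in (1) when $\log D\lesssim L\log n+\log\bar H$, a relation forced by the prior conditions from which the proof in [1] starts. Part 1 with $\zeta^2=\varpi_n^2\vee\mathcal C(\theta^*)/n$, followed by Markov's inequality, then gives both exponential bounds of [1] in our setting. Parts 2 and 3 are the improvements.

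**Remark 1.2 (The constant is optimal).** In regression, let $P$ be uniform on $N\gg n$ points, and let $\mu^*$ take independent random signs on them. The zero network has risk $1/2$. Every estimator has average risk at least $(1-n/N)/2$, from the unobserved points alone. So no leading constant below one is possible.

Let $\mathcal H^\beta(B)$ be the Hölder ball of smoothness $\beta$ and radius $B$ on $[0,1]^D$, as defined in [21]. Put

$$
\|u\|_{-\gamma}=\sup\{|P(ug)|:g\in\mathcal H^\gamma(1)\}.
$$

**Corollary 1.** *Let $\Omega=[0,1]^D$ with $D$ fixed, and assume B.1. Use the ReLU activation, $c_l=1$, $L=\lceil\log^2n\rceil$, hidden widths $n$, $a_\pi=e^{-\log^4n}$, and fixed $b,\sigma$. Fix any $\beta,\gamma,B>0$ and let $F=B+1$. With probability tending to one, uniformly over $P$ and $\mu^*\in\mathcal H^\beta(B)$,*

$$
\|m(Tf_\theta)-m(\mu^*)\|_{-\gamma}\lesssim\Big(n^{-\frac{\beta+\gamma}{2\beta+D}}+n^{-\frac12}+n^{-\frac{2\beta}{2\beta+D}}\Big)\log^6n .
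$$

*If $\gamma\le\beta$ or $\beta\ge D/2$, this rate is minimax for Gaussian regression up to the logarithmic factor.*

Each of the three terms is polynomially smaller than the $L^2$ rate $n^{-\beta/(2\beta+D)}$. The prior depends on neither $\beta$ nor $\gamma$.

The next result shows that part 2 needs a width condition.

**Theorem 2.** *Consider regression with $\mathcal N(0,1)$ errors, $D=1$, $F=3$, $c_l=1$, and one hidden layer of $H$ ReLU units, where $3\le H\le n/3$. For every possibly randomized estimator $\hat\theta$, there are $P$, $\mu^*$ and $\theta^*$ with*

$$
\|\mu^*\|_\infty,\ \|f_{\theta^*}\|_\infty\le 3/2,\qquad\|\theta^*\|_0\le3H,\qquad\|\theta^*\|_\infty\le5H,
$$

*such that, for an absolute constant $c>0$,*

$$
\mathbb E\,\mathcal R(Tf_{\hat\theta})\ge\mathcal R(f_{\theta^*})+c(H/n)^{2/3}.
$$

With $\lambda\asymp\log n$, the conclusion of part 2 would bound this excess risk by $O(H\log n/n)$. That is impossible when $H=o(n/\log^3n)$, whatever the prior. The universally sufficient width $n/\log n$ is therefore optimal up to a factor $\log^2n$.

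## 6 Discussion

**Hyperparameters.** Our proof does not use Theorem 1 of [1]. The argument there treats the weights as independent, whereas those in one layer share the scale $s_l$. That theorem also bounds $a_\pi$ only from above. Some dependence of the rate on $a_\pi$ is necessary, because for fixed data the posterior collapses to the zero network as $a_\pi\to0$. Our cost makes this dependence explicit.

**Limitations.** We assume that $\mu^*$ and $f^*$ are bounded, which is not among the conditions listed in [1]. The results concern the exact posterior, not its variational approximation. They require a very small $a_\pi$, so they do not cover the value $0.6$ used in the experiments of [1]. We do not know whether the term $\epsilon^2$ in the population bound of part 3 can be removed.

## 7 Conclusion

A draw from a wide R2D2-Net posterior predicts as well as any bounded sparse network, up to that network's complexity term. It also recovers simple features much faster than it recovers the whole function. Both properties come from idle neurons, and the first can fail without them.

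## Appendix: Technical Details

**Overview.** Section A.1 reduces a draw to a sparse network. Section A.2 proves the grafting lemma, and Section A.3 gives the deviation bounds. Section A.4 proves the main results.

Until the end of the proof of Theorem 1, $n$ is large and $\kappa\ge12$. The constant $C$ may change from line to line but never depends on $\kappa$. The existence of an admissible vector gives $\lambda\le n$, so $L\le n$ and $\log K\le n$. We write $a=a_\pi$, and note that $a\le(n^2K)^{-12}$.

### A.1 The Prior and Pruning

**Lemma 1 (R2D2 density).** *The density $\pi_s$ of $sV$ is even and nonincreasing in $|w|$. Moreover:*

1. *$\pi_{As}\ge A^{-2a}\pi_s$ for $A\ge1$.*
2. *$\pi_s(w)\ge e^{-5}a\,s^{-2a}|w|^{2a-1}$ for $0<|w|\le s$.*
3. *$\Pr(|V|>v)\le2a+6a\log(1/v)$ for $0<v\le1$, and $\Pr(|V|>n^3)\le2e^{-n^2}$.*

*Proof.* Conditioning on $G$ and substituting $G=(w/s)^2y$ gives

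$$
\pi_s(w)=\frac{s^{-2a}|w|^{2a-1}}{\Gamma(a)}\,I(|w|/s),\qquad I(v)=\frac12\int_0^\infty y^{a-3/2}e^{-1/\sqrt y-v^2y}\,dy .
$$

The function $I$ is decreasing, which gives monotonicity and claim 1. Integrating over $[1,2]$ shows that $I(1)\ge e^{-5}$. Since $1/\Gamma(a)\ge a$, claim 2 follows.

Next, $I(0)=\Gamma(1-2a)\le\sqrt\pi$, so $\pi_1(w)\le3a/|w|$ for $|w|\le1$. Also $\Pr(|V|>1)\le\mathbb EV^2=2a$. These give the first bound in claim 3. The second holds because $|V|>n^3$ forces $G>n^2$ or $|U|>n^2$. ∎

**Lemma 2 (Perturbation).** *Suppose $\theta,\theta'$ are supported in a common set of size $N\ge1$, with entries bounded by $E\ge1$. Then*

$$
\|f_\theta-f_{\theta'}\|_\infty\le(CNE)^L\|\theta-\theta'\|_\infty .
$$

*Also, if $Q(f)\le n$ and $\|f-f'\|_\infty\le2n^{-2}$, then $n|Q(f)-Q(f')|\le1$.*

*Proof.* Put $q=(1+|\varphi(0)|)NE$. By induction, the activations of layer $l$ are bounded by $q^l$. The largest difference $\Delta_l$ between the two preactivation vectors satisfies $\Delta_l\le q\Delta_{l-1}+q^l\|\theta-\theta'\|_\infty$. Hence $\Delta_L\le Lq^L\|\theta-\theta'\|_\infty$.

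Since $\ell\ge0$ and $\partial_z^2\ell\le1$, we have $(\partial_z\ell)^2\le2\ell$. Taylor's formula then gives $|Q(f)-Q(f')|\le2n^{-2}\sqrt{2n}+2n^{-4}$. ∎

Define

$$
[s_-,s_+]=\begin{cases}[n^{-2},\,e^{n^2}]&\text{in case (a)},\\ [n^{2C_1+1}/2,\;n^{2C_1+1}]&\text{in case (b)},\end{cases}
$$

and put $\mathcal S=[s_-,s_+]^L$, $M=n^3s_+$ and $\eta=e^{-n^4}$. Gamma tail bounds show that $s=(s_l)_{l\le L}$ lies outside $\mathcal S$ with prior probability at most $e^{-n^2/C}$.

The *active set* of $\theta$ is $S(\theta)=\{j:|\theta_j|>\eta\}$, and $k=k(\theta)$ is its size. Let $\bar\theta$ be $\theta$ with all other coordinates set to zero. Lemma 2 with $N=K$ gives the following fact.

**(P)** If $\|\theta\|_\infty\le e^{2n^2}$, then setting any collection of inactive coordinates to zero changes $f_\theta$ by at most $n^{-2}$.

For $0<v\le e^{2n^2}$, Lemma 1 gives

$$
K\Pr(|vV|>\eta)\le7n^4Ka\le e^{-3\lambda/4}. \tag{3}
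$$

The weights are independent given the scales, so

$$
\Pi\{s\in\mathcal S,\ k(\theta)\ge j\}\le e^{-3\lambda j/4},\qquad j=0,1,\dots \tag{4}
$$

Regard the prior and posterior as laws of $(s,\theta)$, and define

$$
\mathcal A=\{s\in\mathcal S,\ \|\theta\|_\infty\le M,\ k(\theta)\le n,\ Q(f_{\bar\theta})\le n\}.
$$

The first three conditions fail with prior probability at most $e^{-n^2/C}+2Ke^{-n^2}+e^{-3\lambda n/4}$. If only the last fails, then $Q(f_\theta)\ge n/2$ by (P) and Lemma 2. Since $Q\ge0$,

$$
\int_{\mathcal A^c}e^{-nQ(f_\theta)}\,d\Pi\le e^{-n\log n}. \tag{5}
$$

### A.2 The Grafting Lemma

**Lemma 3.** *Let $\vartheta$ be admissible, with $g=f_\vartheta$ and $r=\|\vartheta\|_0$. Write $f=f_{\bar\theta}$ and $\mathcal A^\circ=\mathcal A\cap\{k+r+1\le\underline H\}$. For every data set and every $t\ge0$:*

1. *The part of $\mathcal A^\circ$ where $nQ(f)>nQ(f+g)+C\mathcal C(\vartheta)+t$ has posterior mass at most $e^{-t}$.*
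2. *The part of $\mathcal A^\circ$ where $nQ(f)>nQ(f/2+g)+C\mathcal C(\vartheta)+k\log(4K)+t$ has posterior mass at most $e^{-t}$.*
3. *If $Q(g)\le n$, then $Z\ge\exp\{-nQ(g)-C\mathcal C(\vartheta)\}$, whatever the widths.*

*Proof.* Fix $\alpha\in\{1/2,1\}$, $\Delta\ge0$, and an index set $S$ with $|S|+r+1\le\underline H$. Identify $u\in\mathbb R^S$ with its extension by zero. Let $\mathcal U$ be the set of such $u$ with

$$
\eta<|u_j|\le M\ \ (j\in S),\qquad Q(f_u)\le n,\qquad nQ(f_u)>nQ(\alpha f_u+g)+\Delta .
$$

Put $\mathcal B_S=\mathcal A\cap\{S(\theta)=S,\ \bar\theta\in\mathcal U\}$. Let $\chi$ be the density of one scale, and let $l(j)$ be the layer of coordinate $j$. By (2), (P) and Lemma 2,

$$
Z\,\Pi(\mathcal B_S\mid\mathcal D)\le e\,\mathcal I,\qquad 
\mathcal I=\int_{\mathcal S}\int_{\mathcal U}e^{-nQ(f_u)}\prod_{j\in S}\pi_{s_{l(j)}}(u_j)\,du\prod_l\chi(s_l)\,ds. \tag{6}
$$

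*Placing the graft.* Say that an index set *touches* a hidden unit if it contains the unit's bias or one of its incoming or outgoing weights. A set of size $N$ touches at most $N$ units in each layer.

Fix $z_0$ with $\varphi(z_0)\ne0$. Replace the output bias $\mathbf b_L$ of $\vartheta$ by an unused unit in the last hidden layer, with bias $z_0$ and outgoing weight $\mathbf b_L/(c_L\varphi(z_0))$. Then permute the hidden units within each layer. The width condition lets us obtain a vector $\vartheta'$ with $f_{\vartheta'}=g$ whose support $S'$ touches no unit touched by $S$. Thus

$$
S\cap S'=\emptyset,\qquad |S'|\le r+2,\qquad \|\vartheta'\|_\infty+1\le E:=Cn^{C_1}(1+\|\vartheta\|_\infty).
$$

Let $u^\alpha$ be $u$ with its last-layer coordinates multiplied by $\alpha$. The two subnetworks share no hidden unit, so

$$
f_{u^\alpha+u'}=\alpha f_u+f_{u'}\qquad\text{for all }u\in\mathbb R^S,\ u'\in\mathbb R^{S'}. \tag{7}
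$$

Put $\delta=n^{-2}\{C(r+2)E\}^{-L}$. Let $\mathcal G_S$ be the set of $\theta$ such that:

- $\theta_S=u^\alpha$ for some $u\in\mathcal U$;
- $|\theta_j-\vartheta'_j|\le\delta$ for $j\in S'$;
- $|\theta_j|\le\eta$ for all other $j$.

By (P), (7) and Lemma 2, such a $\theta$ satisfies $\|f_\theta-\alpha f_u-g\|_\infty\le2n^{-2}$. Since $Q(\alpha f_u+g)\le n$, it follows that

$$
e^{-nQ(f_\theta)}\ge e^{\Delta-1}e^{-nQ(f_u)}. \tag{8}
$$

Note that the tolerance $\delta$ does not depend on $u$.

*Prior mass of the graft.* Take $A=n^2E$ in case (a) and $A=1$ in case (b). Admissibility gives $A\le e^n$ and $E\le As_l\le e^{2n^2}$ for $s\in\mathcal S$. In the integral over $\mathcal G_S$, restrict the scales to $A\mathcal S$ and substitute $(As,u^\alpha)$ for the scales and $\theta_S$. Four factors arise.

- Since $\chi(v)\propto v^{-2b-1}e^{-\sigma^2/(2v^2)}$, we have $A\chi(Av)\ge A^{-2b}\chi(v)$. The scales contribute at least $A^{-2bL}\ge e^{-C\mathcal C(\vartheta)}$.
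- By Lemma 1, $\pi_{Av}(u_j^\alpha)\ge A^{-2a}\pi_v(u_j)$. Including the Jacobian, the coordinates in $S$ contribute at least $\alpha^{|S|}A^{-2aK}\ge\alpha^{|S|}/e$.
- By Lemma 1, each coordinate in $S'$ lies in its interval with probability at least $2e^{-6}\delta a/E$. The product is at least $e^{-C\mathcal C(\vartheta)}$.
- By (3), all remaining coordinates are inactive with probability at least $1/2$.

Together with (8), these give

$$
Z\,\Pi(\mathcal G_S\mid\mathcal D)\ge\alpha^{|S|}e^{\Delta-C\mathcal C(\vartheta)}\mathcal I .
$$

Comparing with (6),

$$
\Pi(\mathcal B_S\mid\mathcal D)\le\alpha^{-|S|}e^{C\mathcal C(\vartheta)-\Delta}\,\Pi(\mathcal G_S\mid\mathcal D). \tag{9}
$$

*Summing over active sets.* If $\alpha=1$, every $\theta\in\mathcal G_S$ has $S\subset S(\theta)\subset S\cup S'$. So $S$ is obtained from $S(\theta)$ by deleting at most $r+2$ indices, and

$$
\sum_S\Pi(\mathcal G_S\mid\mathcal D)\le(K+1)^{r+2}\le e^{C\mathcal C(\vartheta)}.
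$$

Summing (9) proves claim 1.

For claim 2, take $\alpha=1/2$ and $\Delta=C\mathcal C(\vartheta)+|S|\log(4K)+t$. Bound $\Pi(\mathcal G_S\mid\mathcal D)$ by one, and use $\sum_S(2K)^{-|S|}\le2$.

For claim 3, repeat the prior mass calculation with $S=\emptyset$ and $\vartheta'=\vartheta$, which needs no spare unit. Since $\Pi(s\in\mathcal S)\ge1/2$, it gives $\Pi\{\|f_\theta-g\|_\infty\le2n^{-2}\}\ge e^{-C\mathcal C(\vartheta)}$. Now apply Lemma 2. ∎

### A.3 Uniform Deviations

Let $\mathcal F_k=\{f_\theta:\|\theta\|_0\le k,\ \|\theta\|_\infty\le M\}$, and let $T_n$ denote truncation to $[-n,n]$. In case (a), $M$ is exponentially large, so we use the counting method of [22]. That method is applied to heavy-tailed slabs in [5].

**Lemma 4 (Entropy).** *For $0\le k\le n$ and any $2n$ inputs, $\mathcal F_k$ has a subset of at most $e^{Ck\lambda_0}$ representatives with the following property. Every $f\in\mathcal F_k$ has a representative $f'$ such that $|T_nf-T_nf'|\le n^{-2}$ at those inputs.*

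*Proof.* The case $k=0$ is trivial, and we may assume $k\le K$. There are at most $K^k$ index sets of size $k$. Fix one, $S$.

In case (b), $M$ is polynomial in $n$. By Lemma 2, a parameter grid of mesh $n^{-2}(CkM)^{-L}$ suffices, and it has at most $e^{CkL\log n}$ points.

In case (a), we use [22, Lemma 17]: if $N\ge k$ polynomials in $k$ variables have degree at most $L$, then their positivity indicators take at most $2(2eNL/k)^k$ joint values.

Partition $\mathbb R^S$ layer by layer. Suppose that on each current cell the preactivations of layer $l$, at the given inputs, are polynomials of degree at most $l$. At most $k$ units in this layer have a bias or an incoming weight in $S$, and the others have preactivation zero. Compare the former with the breakpoints of $\varphi$. This splits the cell into at most $2(CnL)^k$ cells. On each of them, the next preactivations are polynomials of degree at most $l+1$.

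Finally, compare the outputs with all multiples of $n^{-2}$ in $[-n,n]$. There are at most $(Cn^5)^{kL}$ cells in total. Choose one parameter from each cell that meets $[-M,M]^S$. ∎

By B.1, $\mathbb Ee^{\varepsilon^2/(4\tau^2)}\le\sqrt2$. Hence the event $\mathcal E=\{\|\varepsilon\|_n^2\le8\tau^2\}$ has probability at least $1-e^{-n}$.

**Lemma 5 (Deviations).** *Fix $\delta\in(0,1]$, $t\ge1$ and a function $f_0$ with $\|f_0\|_\infty\le F$. Let $\Psi(x,z)$ be $\Lambda$-Lipschitz in $z\in[-F,F]$, with $\Psi(x,f_0(x))=0$. Write $h=Tf$ and $\rho_k=(k\lambda_0+t)/n$.*

*Outside an event of probability at most $6e^{-t}$, the following hold on $\mathcal E$ for all $k\le n$ and all $f\in\mathcal F_k$:*

$$
Q(h)+P_n|m(f)-m(h)|\le Q(f)+C\rho_k, \tag{10}
$$

$$
P_n[\varepsilon(h-f_0)]\le\delta\|h-f_0\|_n^2+C\rho_k, \tag{11}
$$

$$
(P-P_n)\Psi(\cdot,h)\le\delta(P+P_n)(h-f_0)^2+C\rho_k. \tag{12}
$$

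*Here $C$ may also depend on $\delta$ and $\Lambda$.*

*Proof.* It suffices to prove each bound for fixed $k$ with failure probability $e^{-t-k}$.

For (10), put $\Delta(y,z)=\ell(y,z)-\ell(y,Tz)-|m(z)-m(Tz)|$. We claim that

$$
\mathbb E\big(e^{-\Delta(y,z)/\tau^2}\mid x\big)\le1\qquad\text{for every }z. \tag{13}
$$

This is trivial for $|z|\le F$. By symmetry, take $z=F+w$ with $w>0$. In regression, B.2 gives $\Delta\ge w^2/2-\varepsilon w$, and B.1 gives (13). In classification,

$$
\log\mathbb E(e^{-\Delta}\mid x)=\int_0^w\{m(\mu^*(x)+v)-m(F+v)+m'(F+v)\}\,dv\le0,
$$

because $\mu^*\le F-1$ and $m'$ decreases on $[0,\infty)$.

On $\mathcal E$ we have $|y_i|\le n-1$. For $z>F$, the derivative of $\Delta$ is $m(z)-y-m'(z)$, with a symmetric formula for $z<-F$. Hence $\Delta(y_i,\cdot)$ is $2n$-Lipschitz on $[-n,n]$, and $\Delta(y_i,z)\ge\Delta(y_i,T_nz)-2e^{-n}$ for all $z$.

Condition on the inputs and apply (13) to $T_nf'$ for each representative $f'$ from Lemma 4. Markov's inequality and a union bound give (10), since the discretization error is $O(1/n)$.

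For (11), B.1 gives $\mathbb E(e^{\nu(\varepsilon w-\delta w^2)}\mid x)\le1$ for every real $w$, with $\nu=2\delta/\tau^2$. The same union bound applies. On $\mathcal E$, the discretization error is $O(n^{-2})$.

For (12), put $w=h-f_0$, $\Psi_h=\Psi(\cdot,h)$ and $\nu=\delta/\Lambda^2$. Let

$$
Y=n\sup_{f\in\mathcal F_k}\{(P-P_n)\Psi_h-\delta(P+P_n)w^2\}.
$$

Take an independent sample $(x_i')$ and independent random signs $e_i$. Jensen's inequality and symmetrization give

$$
\mathbb Ee^{\nu Y}\le\mathbb E\exp\Big(\nu\sup_f\sum_i\big[e_i\{\Psi_h(x_i')-\Psi_h(x_i)\}-\delta w(x_i')^2-\delta w(x_i)^2\big]\Big).
$$

Condition on the $2n$ inputs and pass to representatives, which changes the sum by $O(1/n)$. Since $|\Psi_h|\le\Lambda|w|$ and $\cosh v\le e^{v^2/2}$, each representative contributes at most one to the expectation over the signs. Thus $\mathbb Ee^{\nu Y}\le e^{C(k\lambda_0+1)}$, and Markov's inequality gives (12). ∎

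Taking $\Psi=\pm(z-f_0)^2$ and $\delta=1/3$ in (12) yields

$$
\|h-f_0\|^2\le2\|h-f_0\|_n^2+C\rho_k,\qquad\|h-f_0\|_n^2\le2\|h-f_0\|^2+C\rho_k. \tag{14}
$$

### A.4 Proofs of the Main Results

**Proof of Theorem 1.** On $\mathcal E$ we have $Q(f^*)\le C$, so Lemma 3(3) gives $Z\ge e^{-Cn}$. By (5), $\Pi(\mathcal A^c\mid\mathcal D)\le e^{-n}$ on $\mathcal E$. We may therefore work on $\mathcal E$ and $\mathcal A$. Write

$$
f=f_{\bar\theta}\in\mathcal F_k,\qquad h=Tf,\qquad w=h-f^*,\qquad\rho_k=k\lambda_0/n+\zeta^2 .
$$

By (P), it is enough to prove the bounds with $f$ in place of $f_\theta$. Steps 1–3 discard events of total probability at most $Ce^{-n\zeta^2}$.

*Step 1: two basic inequalities.* By (4), Lemma 2 and Lemma 3(3), the part of $\mathcal A$ where $nQ(f)+\lambda k/2>nQ(f^*)+\Delta$ has posterior mass at most

$$
e^{C\mathcal C(\theta^*)-\Delta}\sum_{j\ge0}e^{\lambda j/2-3\lambda j/4}.
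$$

Taking $\Delta$ to be a large multiple of $n\zeta^2$, we may assume that

$$
Q(f)-Q(f^*)\le-\frac{\lambda k}{2n}+C\zeta^2. \tag{15}
$$

Next let $\Psi(x,z)=B_x(z)-B_x(f^*(x))$. Then

$$
P\Psi(\cdot,h)=\mathcal R(h)-\mathcal R(f^*),\qquad P_n\Psi(\cdot,h)=Q(h)-Q(f^*)+P_n(\varepsilon w).
$$

Apply Lemma 5 with $f_0=f^*$, $t=n\zeta^2$ and $\delta=c_0/64$. By (14), the quadratic terms in (11) and (12) total at most $4\delta\|w\|_n^2+C\rho_k$. Adding (10) gives

$$
\mathcal R(h)+P_n|m(f)-m(h)|\le\mathcal R(f^*)+Q(f)-Q(f^*)+\frac{c_0}{16}\|w\|_n^2+C\rho_k. \tag{16}
$$

*Step 2: part 1.* For $|z|\le F$ we have $B_x(z)\ge c_0(z-\mu^*(x))^2/2$. Hence $\|w\|^2\le(4/c_0)\{\mathcal R(h)+\mathcal R(f^*)\}$. Insert this, (14) and (15) into (16) to obtain

$$
\tfrac12\mathcal R(h)+P_n|m(f)-m(h)|+\frac{\lambda k}{2n}\le\tfrac32\mathcal R(f^*)+C\rho_k .
$$

For $\kappa$ large enough, $Ck\lambda_0/n\le\lambda k/(4n)$. This proves part 1. Using also (14) with $f_0=\mu^*$, we get

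$$
\frac{\lambda k}{n}+P_n|m(f)-m(h)|+\|h-\mu^*\|^2+\|h-\mu^*\|_n^2\le C\epsilon^2. \tag{17}
$$

Moreover, $\|\theta^*\|_0+1\le n\zeta^2/\lambda$. The width condition, with a large enough constant, therefore gives $k+1\le\underline H/2$ and $\|\theta^*\|_0\le\underline H/2$. So there is room for all the grafts below.

*Step 3: part 2.* Apply Lemma 3(2) to $g=f^*/2$, whose cost is at most $\mathcal C(\theta^*)$, with $t=n\zeta^2$. This gives

$$
Q(f)\le Q\big((f+f^*)/2\big)+C\rho_k. \tag{18}
$$

For $|z^*|\le F$, consider the convexity gap

$$
J(z,z^*)=\tfrac12\ell(y,z)+\tfrac12\ell(y,z^*)-\ell\big(y,(z+z^*)/2\big).
$$

Its derivative in $z$ is $\{m(z)-m((z+z^*)/2)\}/2$, so it increases as $z$ moves away from $z^*$. Therefore

$$
J(z,z^*)\ge J(Tz,z^*)\ge c_0(Tz-z^*)^2/8 .
$$

Inequality (18) now implies $Q(f)-Q(f^*)\le-\frac{c_0}{4}\|w\|_n^2+C\rho_k$. Average this with (15) and substitute into (16):

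$$
\mathcal R(h)+\frac{c_0}{16}\|w\|_n^2+\frac{\lambda k}{4n}\le\mathcal R(f^*)+C\rho_k .
$$

Use (14) to replace $\|w\|_n^2$ by $\|w\|^2/2$. For $\kappa$ large enough, the term $\lambda k/(4n)$ absorbs $Ck\lambda_0/n$. This proves part 2.

*Step 4: part 3.* For integers $r\ge0$ and $j\ge1$, let $\Theta_{r,j}$ consist of the vectors $\vartheta$ allowed in part 3 that satisfy $\|\vartheta\|_0=r$ and $j-1\le\log(1+\|\vartheta\|_\infty)<j$. Put $c_{r,j}=(r+1)(\lambda+Lj)$. On this set,

$$
\mathcal C(\vartheta)\le c_{r,j}\le2\mathcal C(\vartheta).
$$

By Lemma 2, $\Theta_{r,j}$ has a subset of size at most $e^{C_2c_{r,j}}$ whose networks form a $1/n$-net in supremum norm, where $C_2$ is a constant.

Fix $\vartheta$ in this net. Put $g=f_\vartheta$, $v=\sqrt{\mathcal C(\vartheta)/n}\le1$ and $t=(C_2+1)c_{r,j}$, so that $t\le Cnv^2$. The networks $\pm vg$ have cost at most $\mathcal C(\vartheta)$. By Lemma 3(1), outside posterior mass $2e^{-t}$,

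$$
Q(f)\le Q(f\pm vg)+Cv^2\le Q(f)\pm vP_n[\{m(f)-y\}g]+Cv^2,
$$

where the second step uses $m'\le1$. Hence $|P_n[\{m(f)-y\}g]|\le Cv$. By B.1, $|P_n(\varepsilon g)|\le\tau\sqrt{2t/n}$ outside probability $2e^{-t}$. Consequently,

$$
\big|P_n[\{m(f)-m(\mu^*)\}g]\big|\le Cv. \tag{19}
$$

By (17), replacing $f$ by $h$ in (19) changes the left side by at most $C\epsilon^2$. Apply (12) with the present $t$, with $f_0=\mu^*$ and $\delta=1$, and with $\Psi=\pm\{m(z)-m(\mu^*)\}g$. Using (17) again, outside probability $Ce^{-t}$,

$$
\big|P[\{m(h)-m(\mu^*)\}g]\big|\le Cv+C\epsilon^2. \tag{20}
$$

Since $c_{r,j}\ge\lambda+r+j$, the total failure probability over all the nets is at most $C\sum_{r,j}e^{-c_{r,j}}\le Ca_\pi$. The events discarded earlier have probability at most $Ce^{-n\zeta^2}\le Ca_\pi$.

Finally, (17) gives $P_n|m(f)-m(\mu^*)|\le C$. Passing from the nets to all of $\Theta_{r,j}$ therefore changes (19) and (20) by $O(1/n)$. ∎

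**Proof of Corollary 1.** Constants may now depend on $D,\beta,\gamma,B$. We use the following consequence of [21, Theorem 5]. For $g\in\mathcal H^\alpha(B)$ and integers $N\ge N_0$ and $q\ge1$, there is a ReLU network with depth at most $Cq$, width at most $CN$, and at most $CNq$ nonzero parameters, all in $[-1,1]$. Its uniform error is at most $C(N2^{-q}+N^{-\alpha/D})$. Here $C$ and $N_0$ depend only on $\alpha,B,D$.

Take $q=\lceil(1+\alpha/D)\log_2n\rceil$. Extend the depth to $L$ by identity layers at the input, which is possible because $x\ge0$. For $N_0\le N\le n/\log^7n$, this gives an admissible network with error at most $CN^{-\alpha/D}$ and cost at most $CN\log^6n$.

Choose $J$ with $2^J\asymp n^{D/(2\beta+D)}$, and approximate $\mu^*$ with $N=2^J$. Since $\lambda/\lambda_0\to\infty$, Theorem 1 applies with

$$
\epsilon^2\le Cn^{-2\beta/(2\beta+D)}\log^6n,
$$

and its width condition holds. Put $u=m(Tf_\theta)-m(\mu^*)$. Part 1 gives $\|u\|\le C\epsilon$.

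For $g\in\mathcal H^\gamma(1)$, let $g_j$ be its approximant with $N=2^j$, for $j_0\le j\le J$. Here $j_0$ is fixed with $2^{j_0}\ge N_0$, and we set $g_{j_0-1}=0$.

Place the networks for $g_j$ and $g_{j-1}$ in parallel and rescale the last layer. This writes $g_j-g_{j-1}$ as $C2^{-j\gamma/D}$ times a network bounded by one, of cost at most $C2^j\log^6n$. Part 3 therefore gives, simultaneously for all $g$,

$$
|P(ug)|\le C\sum_{j=j_0}^J2^{-j\gamma/D}\Big(\sqrt{2^j/n}\,\log^3n+\epsilon^2\Big)+C2^{-J\gamma/D}\epsilon .
$$

There are $O(\log n)$ terms, and the largest value of $2^{-j\gamma/D}\sqrt{2^j/n}$ is of order $n^{-1/2}\vee n^{-(\beta+\gamma)/(2\beta+D)}$. This proves the upper bound.

The lower bound is the standard hypercube argument. Take $P$ uniform, an integer $N\asymp n^{1/(2\beta+D)}$, and a nonzero smooth $\psi$ compactly supported in $(0,1)^D$. For sign vectors $\omega$ indexed by $j\in\{0,\dots,N-1\}^D$, let

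$$
\mu_\omega(x)=cN^{-\beta}\sum_j\omega_j\psi(Nx-j).
$$

For small $c$, these functions lie in $\mathcal H^\beta(B)$. The laws of the data have pairwise divergences at most $Cc^2N^D$.

Testing against a small multiple of $N^{-\gamma}\sum_j(\omega_j-\omega'_j)\psi(Nx-j)$ shows that $\|\mu_\omega-\mu_{\omega'}\|_{-\gamma}\gtrsim N^{-\beta-\gamma}$ whenever the sign vectors differ in at least $N^D/8$ places. The Varshamov–Gilbert bound and Fano's inequality give the lower bound $n^{-(\beta+\gamma)/(2\beta+D)}$. Two constant functions give the lower bound $n^{-1/2}$. If $\gamma\le\beta$ or $\beta\ge D/2$, one of these dominates $n^{-2\beta/(2\beta+D)}$. ∎

**Proof of Theorem 2.** Let $N=\lfloor H/3\rfloor$ and $\delta=(N/n)^{1/3}\le1/2$. Place $10N$ points in $[-1,1]$ with spacing $1/(5N)$, and divide them into $2N$ consecutive blocks of five. In each block, give the center mass $q$ and each other point mass $q'$, where

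$$
q=\frac{\delta}{2N(360+\delta)},\qquad q'=\frac{90q}{\delta}.
$$

These masses sum to one and define $P$.

Group the blocks into $N$ pairs. For $\omega\in\{\pm1\}^N$, let $\mu_\omega$ equal $1+\delta\omega_j$ and $1-\delta\omega_j$ at the two centers of pair $j$, and zero elsewhere. Write $v_i=1+\delta e_i$ for the height in block $i$, so that $e_i=\pm1$.

*The oracle.* A hat function uses three ReLU units. Fitting the $N$ taller spikes exactly gives a vector $\theta^*$ with the stated bounds, and

$$
2\mathcal R(f_{\theta^*})=qN(1-\delta)^2\le qN(1-3\delta/2). \tag{21}
$$

*Any network.* A network $f$ has at most $H$ kinks. So at least $N$ blocks contain at most two kinks in the interior of their span.

Consider such a block $i$, and let $A$ be the maximum of $|f|$ over its four outer points. The value of $f$ at the center is at most $3A$. Otherwise, the four successive increments would be $\le2A$, $>2A$, $<-2A$ and $\ge-2A$. The slope would then rise, fall and rise again, which needs three kinks.

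If $3A\le v_i$, the contribution of the block to $2\mathcal R(Tf)$ is at least

$$
q(v_i-3A)^2+q'A^2\ge qv_i^2(1-9q/q')=qv_i^2(1-\delta/10).
$$

If $3A>v_i$, the contribution is at least $q'v_i^2/9\ge qv_i^2$. Let $\hat J$ be the first $N$ such blocks for $f_{\hat\theta}$. Then

$$
2\mathcal R(Tf_{\hat\theta})\ge q(1-\delta/10)\Big(N+2\delta\sum_{i\in\hat J}e_i\Big). \tag{22}
$$

*Averaging.* Draw $\omega$ uniformly. Flipping one coordinate changes the law of the data by a Kullback–Leibler divergence of $4nq\delta^2\le1/180$. By Pinsker's inequality, the total variation distance is below $1/16$. Hence $\mathbb E[e_i\mathbf 1\{i\in\hat J\}]\ge-1/32$ for each of the $2N$ blocks. From (22),

$$
2\,\mathbb E\,\mathcal R(Tf_{\hat\theta})\ge qN(1-\delta/10)(1-\delta/8)\ge qN(1-\delta/4).
$$

Subtracting (21) shows that the average excess risk is at least $qN\delta/2\ge\delta^2/1442$. Some $\omega$ attains at least this average. Since $N\ge H/5$, the theorem follows. ∎
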